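\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Almost Stationary Equilibrium and the Absorption Structure of Positive Recursive Absorbing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\ep$-equilibrium of an absorbing game is almost stationary if, with probability at least $1-\ep$, the players repeat a single mixed action profile until absorption. We ask which patterns of non-absorbing entries guarantee that a multiplayer positive recursive absorbing game has such an equilibrium for every $\ep>0$. We prove that it suffices that no connected component of the pattern be a rectangle that three or more players can leave, and that this condition is also necessary when at least two players have a quitting action. In particular, all positive recursive L-shaped games of Munk and Solan (2020) have almost stationary uniform $\ep$-equilibria. Sufficiency follows from an index formula: in a positive recursive absorbing game without such equilibria, the linear complementarity degrees of the rectangular components add up to one.
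\end{abstract}

\section{Introduction}

The discounted version of a stochastic game always has an equilibrium in stationary strategies \citep{shapley,fink,takahashi}. For uniform $\ep$-equilibrium these strategies do not suffice. The next simplest behavior is \emph{almost stationary}: the players follow a stationary profile, and abandon it only if a test indicates that someone has deviated. \cite{vt} constructed equilibria of this kind in all two-player absorbing games, and \cite{ftv96} showed that no test is needed when the two-player game is recursive. With three players almost stationary equilibria may fail to exist. \cite{ftv97} found a quitting game in which the players have to take turns in quitting, and the existence proof of \cite{solan99} for three-player absorbing games resorts to such cyclic play as well.

For an arbitrary number of players, \cite{ss20,ss18} related equilibria of quitting games and of positive recursive general quitting games to linear complementarity problems. \cite{ms} extended this approach to two further patterns of non-absorbing entries, which define the spotted games and the L-shaped games. Their analysis of positive recursive L-shaped games has two branches. If certain best response matrices are not Q-matrices, they obtain an almost stationary $\ep$-equilibrium. In the other branch they obtain a sunspot $\ep$-equilibrium, in which a public signal announces whose turn it is to quit.

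The public signal has since been removed. \cite{sv25} proved that a positive recursive absorbing game has a uniform equilibrium payoff whenever no connected component of its non-absorbing entries is a rectangle. Their equilibrium concatenates blocks along an orbit of a dynamical system, and the mixed action profile changes from block to block. Existence in all quitting games was proved by Otte and by Moustakas (see the account in \citealp{cardozo_b}), and existence in all absorbing games by \cite{cardozo_a}. By the example of \cite{ftv97}, results of that generality cannot deliver almost stationary equilibria.

Here we ask whether the second branch of \cite{ms} is needed at all and, more generally, which patterns of non-absorbing entries force an almost stationary equilibrium to exist, whatever the payoffs. We prove three results on positive recursive absorbing games with any number of players.
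\begin{itemize}
\item Almost stationary uniform $\ep$-equilibria exist if no component is a rectangle that three or more players can leave (Theorem~\ref{th:suff}). This covers all L-shaped games. Compared with the theorem of \cite{sv25}, the hypothesis is weaker and the conclusion is stronger.
\item If at least two players have a quitting action, then every pattern that violates this condition carries a game without such equilibria (Theorem~\ref{th:char}).
\item In a game without such equilibria, each rectangular component has a well-defined integer degree, which is read off any one of its best response matrices, and these degrees add up to one (Theorem~\ref{th:index}).
\end{itemize}
The last result is informative for spotted games as well. For instance, a three-player game with one spot of the type studied by \cite{ftv97} may require cyclic play, whereas a three-player game with two such spots never does.

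The equilibria are obtained from logit equilibria \citep{mp}. Perturbations in which costlier actions are much rarer were used for two-player recursive games by \cite{ftv96} and \cite{vieille}. We add a second, smaller term to the exponent, which pushes the players toward the places where two maximal rectangles of non-absorbing entries meet, such as the corner of the L. At these places absorption can be produced jointly, by actions whose frequencies can be monitored. Monitoring of joint exits goes back to \cite{solan99}, and our cumulative test is similar to one in \citet[Lemma~2]{cardozo_a}. Degree theory is also used by Otte and by \cite{cardozo_a,cardozo_b}, who apply it to one-stage games with varying continuation payoffs in order to construct non-stationary play.

Section~\ref{sec:model} contains the definitions and the statements. Section~\ref{sec:balanced} gives a sufficient condition for almost stationary equilibrium. Non-rectangular and rectangular components are treated in Sections~\ref{sec:nonrect} and~\ref{sec:rect}, and the converse is proved in Section~\ref{sec:converse}. Section~\ref{sec:discussion} examines the role of the assumptions.

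\section{Model and Main Results}
\label{sec:model}

\subsection{Absorbing Games}

\begin{definition}
An \emph{absorbing game} $\Gamma=(I,(A_i)_{i\in I},P,u)$ consists of a finite set of players $I$, non-empty finite action sets $A_i$, absorption probabilities $P:A\to[0,1]$, and payoffs $u:A\to\dR^I$, where $A=\times_{i\in I}A_i$. It is \emph{recursive} if $u(a)=0$ whenever $P(a)=0$, and \emph{positive recursive} if in addition all payoffs are non-negative.
\end{definition}

In stage $t=1,2,\dots$ the players simultaneously choose an action profile $a^t$, which all of them observe. If absorption has not yet occurred, it occurs with probability $P(a^t)$. We denote the stage of absorption by $\theta\le\infty$. The payoff in stage $t$ is $u(a^{\min\{t,\theta\}})$. All games in this paper are recursive.

Let $X=\times_{i\in I}\Delta(A_i)$. We view $x\in X$ as a product distribution on $A$, and set
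\[
P(x)=\sum_{a\in A}x(a)P(a),\qquad U(x)=\sum_{a\in A}x(a)P(a)u(a).
\]
A pure or mixed action profile $x$ is \emph{absorbing} if $P(x)>0$.

\subsection{Strategies and Payoff}

A strategy of player $i$ assigns an element of $\Delta(A_i)$ to every finite history. We identify $x\in X$ with the stationary profile that repeats it. For a strategy profile $\sigma$, let $\gamma^T(\sigma)$ be the expected average payoff in the first $T$ stages, let $\gamma^\lambda(\sigma)$ be the expected discounted payoff with weights $\lambda(1-\lambda)^{t-1}$, and let
\[
\gamma(\sigma)=\E_\sigma\big[u(a^\theta)\one_{\{\theta<\infty\}}\big]
\]
be the undiscounted payoff. Thus $\gamma(x)=U(x)/P(x)$ for absorbing $x\in X$.

The profile $\sigma$ is an \emph{undiscounted $\ep$-equilibrium} if $\gamma_i(\sigma_i',\sigma_{-i})\le\gamma_i(\sigma)+\ep$ for all $i$ and $\sigma_i'$. It is a \emph{uniform $\ep$-equilibrium} if there are $T_0$ and $\lambda_0>0$ such that these inequalities hold for $\gamma^T$ whenever $T\ge T_0$ and for $\gamma^\lambda$ whenever $\lambda\le\lambda_0$.

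The two notions are related in the usual way. Let $p$ be the smallest positive value of $P$, if there is one. Under any profile, the expected number of stages $t\le\theta$ with $P(a^t)>0$ is at most $1/p$. Hence $\gamma^T(\sigma)$ and $\gamma^\lambda(\sigma)$ converge to $\gamma(\sigma)$, and a uniform $\ep$-equilibrium is an undiscounted $\ep$-equilibrium. If the game is positive, then for every $\sigma$ we also have
\[
\gamma_i^T(\sigma)\le\gamma_i(\sigma)+\frac{\|u\|_\infty}{Tp},\qquad
\gamma_i^\lambda(\sigma)\le\gamma_i(\sigma)+\frac{\lambda\|u\|_\infty}{p},
\]
so an undiscounted $\ep$-equilibrium is a uniform $2\ep$-equilibrium.

The next definition makes precise the notion of a stationary profile with threats; compare \cite{ftv00}.

\begin{definition}
A strategy profile $\sigma$ is \emph{$\ep$-almost stationary}, with \emph{base} $y\in X$, if with $\prob_\sigma$-probability at least $1-\ep$ it prescribes $y$ in every stage $t\le\theta$. A game \emph{has almost stationary equilibria} if for every $\ep>0$ it admits an $\ep$-almost stationary uniform $\ep$-equilibrium.
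\end{definition}

\subsection{Absorption Structures}

The \emph{absorption structure} of $\Gamma$ is the subset $B=\{a\in A:P(a)=0\}$ of $A$. An action is a \emph{quitting action} if it appears in no profile of $B$. Following \cite{sv25}, join two profiles of $B$ by an edge if they differ in the action of one player. The connected components of this graph are the \emph{components} of $B$.

A \emph{rectangle} is a non-empty product set $C=\times_{i\in I}C_i\subseteq B$. Every rectangle is contained in a single component; this applies in particular to the support of a non-absorbing $x\in X$. Set
\[
X_C=\times_{i\in I}\Delta(C_i),\qquad I_C=\{i\in I:C_i\ne A_i\}.
\]
We say that the players in $I_C$ \emph{can leave} $C$. A component is \emph{rectangular} if it is a rectangle. We will use the following immediate fact repeatedly.
\begin{itemize}
\item[(F)] If $C$ is a rectangular component and $a_i\notin C_i$ for exactly one player $i$, then $a$ is absorbing.
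\end{itemize}

Table~\ref{table:structures} shows three of the structures considered by \cite{ms}.

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c}
 & C & C & Q\\ \hline\hline
C & & & *\\ \hline
C & & * & *\\ \hline
Q & * & * & *
\end{tabular}\qquad
\begin{tabular}{c||c|c|c}
 & C & C & Q\\ \hline\hline
C & * & & *\\ \hline
C & & * & *\\ \hline
Q & * & * & *
\end{tabular}\qquad
\begin{tabular}{c||c|c|c}
 & C & C & Q\\ \hline\hline
C & & & *\\ \hline
C & & & *\\ \hline
Q & * & * & *
\end{tabular}
\caption{An L-shaped game (one non-rectangular component), a spotted game (each component is a single profile), and a general quitting game (one rectangular component). Stars mark absorbing entries. Each player who is not shown plays her only non-quitting action.}
\label{table:structures}
\end{table}

\subsection{Best Response Matrices and Their Degree}

\begin{definition}
Let $C\ne A$ be a rectangular component and let $c\in X_C$. For each $i\in I_C$ choose $b_i\in A_i\setminus C_i$ that maximizes $\gamma_i(b_i,c_{-i})$. The matrix $R$ with entries
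\[
R_{ij}=\gamma_i(b_j,c_{-j})-\gamma_i(b_i,c_{-i}),\qquad i,j\in I_C,
\]
is a \emph{best response matrix} of $C$ at $c$.
\end{definition}

These are the matrices of \cite{ss18} and \cite{ms}, normalized to have a zero diagonal.

Minima of vectors are taken coordinatewise. The linear complementarity problem with data $(R,q)$ is the equation $\min(z,Rz+q)=0$. A square matrix $R$ is a \emph{Q-matrix} if this equation has a solution for every $q$, and an \emph{$R_0$-matrix} if for $q=0$ its only solution is $z=0$. The \emph{degree} $\deg R$ of an $R_0$-matrix is the Brouwer degree of $z\mapsto\min(z,Rz)$ on a ball around the origin, with respect to the value $0$; see \citet[Chapter~6]{cps}. It has the following properties.
\begin{itemize}
\item[(D1)] The degree is constant along a continuous path of $R_0$-matrices.
\item[(D2)] For every $q$, the map $z\mapsto\min(z,Rz+q)$ has degree $\deg R$ on every sufficiently large ball. In particular, an $R_0$-matrix that is not a Q-matrix has degree $0$.
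\end{itemize}
Both follow from homotopy invariance. For (D2), note that $\|\min(z,Rz)\|$ grows linearly in $\|z\|$, while $q$ changes the map by a bounded amount.

\subsection{Main Results}

\begin{theorem}
\label{th:suff}
Let $\Gamma$ be a positive recursive absorbing game in which $|I_C|\le2$ for every rectangular component $C$. Then $\Gamma$ has almost stationary equilibria. In particular, this holds for every positive recursive absorbing game without rectangular components, and hence for every positive recursive L-shaped game.
\end{theorem}

\begin{theorem}
\label{th:char}
Let $B\subseteq A$ be an absorption structure in which at least two players have a quitting action. The following are equivalent.
\begin{itemize}
\item[(a)] Every positive recursive absorbing game with absorption structure $B$ has almost stationary equilibria.
\item[(b)] Every rectangular component $C$ of $B$ satisfies $|I_C|\le2$.
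\end{itemize}
\end{theorem}

If three or more players have a quitting action, then (b) says that $B$ has no rectangular component. Among the structures in Table~\ref{table:structures}, only the L then satisfies (a).

\begin{theorem}
\label{th:index}
Let $\Gamma$ be a positive recursive absorbing game that does not have almost stationary equilibria. Then, for every rectangular component $C$, all best response matrices of $C$ are $R_0$-matrices and have the same degree $d(C)$. Moreover,
\[
\sum_{C}d(C)=1,
\]
where the sum ranges over the rectangular components.
\end{theorem}

The equilibria that we construct use only two mixed action profiles. The players repeat a profile $y$, and if a test fails they all switch forever to a nearby profile $x$, which does not depend on $\ep$ or on the identity of the deviator.

In Sections~\ref{sec:balanced}--\ref{sec:rect} the game is positive recursive, and payoffs are scaled to lie in $[0,1]$. We also assume there that $B\ne A$, since otherwise every profile is an equilibrium.

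\section{Balanced Sequences}
\label{sec:balanced}

For an absorbing $y\in X$ and an action $a_i\in A_i$, define
\[
h_i(a_i,y)=U_i(a_i,y_{-i})-P(a_i,y_{-i})\,\gamma_i(y).
\]
This is what player $i$ gains by playing $a_i$ once and then returning to $y_i$. We have
\begin{equation}
\label{eq:h}
|h_i(a_i,y)|\le P(a_i,y_{-i}),\qquad \sum_{a_i\in A_i}y_i(a_i)h_i(a_i,y)=0.
\end{equation}
For $x\in X$ let $S_i(x)=\{a_i\in A_i:P(a_i,x_{-i})=0\}$.

\begin{definition}
Let $(y^k)$ be a sequence of absorbing mixed action profiles such that $y^k\to x$ and $\gamma(y^k)\to w$. The sequence is \emph{balanced} if for every player $i$ and every $a_i\notin S_i(x)$:
\begin{itemize}
\item[(B1)] $\gamma_i(a_i,x_{-i})\le w_i$;
\item[(B2)] if $\gamma_i(a_i,x_{-i})<w_i$, then $y_i^k(a_i)/P(y^k)\to0$.
\end{itemize}
\end{definition}

No incentive condition is imposed on the actions in $S_i(x)$. They will be monitored.

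\begin{lemma}
\label{lem:balanced}
If there is a balanced sequence, then $\Gamma$ has almost stationary equilibria.
\end{lemma}

\begin{proof}
Write $y=y^k$, $\pi=P(y^k)$, and $S_i=S_i(x)$.

\step{Step 1: Scores}
The \emph{score} of an action is $s_i(a_i)=h_i(a_i,y)\one_{\{a_i\in S_i\}}$. Its mean is $\bar s_i=\sum_{a_i}y_i(a_i)s_i(a_i)$. We claim that there are positive numbers $\eta=\eta_k\to0$ such that, for all large $k$, all $i$, and all $a_i$,
\begin{align}
&|s_i(a_i)|\le\eta,\qquad |\bar s_i|\le\eta\pi, \label{eq:s1}\\
&h_i(a_i,y)\le s_i(a_i)+\eta P(a_i,y_{-i}), \label{eq:s2}\\
&U_i(a_i,x_{-i})-P(a_i,x_{-i})\gamma_i(y)\le\eta P(a_i,x_{-i}). \label{eq:s3}
\end{align}
The first bound in \eqref{eq:s1} follows from \eqref{eq:h}, because $P(a_i,y_{-i})\to0$ for $a_i\in S_i$. Inequalities \eqref{eq:s2} and \eqref{eq:s3} are trivial for $a_i\in S_i$, and follow from (B1) otherwise. Finally, by \eqref{eq:h},
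\[
\frac{\bar s_i}{\pi}=\sum_{a_i\notin S_i}\frac{y_i(a_i)P(a_i,y_{-i})}{\pi}\,\big(\gamma_i(y)-\gamma_i(a_i,y_{-i})\big).
\]
In each term both factors are at most $1$ in absolute value, and by (B1) and (B2) one of them tends to $0$. This proves the claim. Note also that
\begin{equation}
\label{eq:s4}
\sum_{a_i}y_i(a_i)s_i(a_i)^2\le\eta\sum_{a_i}y_i(a_i)P(a_i,y_{-i})=\eta\pi.
\end{equation}

\step{Step 2: The strategy profile}
Fix $\delta>0$. Let $\tau$ be the first stage $t$ such that $\sum_{m\le t}s_i(a_i^m)>\delta$ for some player $i$. Under $\sigma$ the players play $y$ in the stages $t\le\tau$, and $x$ afterwards.

Under the stationary profile $y$ we have $\E_y[\theta]=1/\pi$. The process $\sum_{m\le\min\{t,\theta\}}(s_i(a_i^m)-\bar s_i)$ is then a martingale, and by \eqref{eq:s4} its second moments are at most $\eta$. By Doob's inequality it ever exceeds $\delta/2$ with probability at most $4\eta/\delta^2$. By \eqref{eq:s1} and Markov's inequality, $\theta|\bar s_i|>\delta/2$ with probability at most $2\eta/\delta$. Therefore
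\[
\prob_\sigma(\tau<\theta)=\prob_y(\tau<\theta)\le\rho:=|I|\Big(\frac{4\eta}{\delta^2}+\frac{2\eta}{\delta}\Big).
\]
Thus $\sigma$ is $\rho$-almost stationary, and $\gamma_i(\sigma)\ge\gamma_i(y)-\rho$ for every $i$.

\step{Step 3: Deviations}
Let player $i$ use an arbitrary strategy $\sigma_i'$, and let $\xi^t_{-i}\in\{y_{-i},x_{-i}\}$ be the mixed action of the other players in stage $t$. For every $T$,
\[
\E\big[(u_i(a^\theta)-\gamma_i(y))\one_{\{\theta\le T\}}\big]
=\E\sum_{t\le\min\{\theta,T\}}\big(U_i(a_i^t,\xi_{-i}^t)-P(a_i^t,\xi_{-i}^t)\gamma_i(y)\big).
\]
By \eqref{eq:s2} and \eqref{eq:s3}, the right-hand side is at most
\[
\E\sum_{t\le\min\{\theta,T,\tau\}}s_i(a_i^t)+\eta\,\E\sum_{t\le\min\{\theta,T\}}P(a_i^t,\xi_{-i}^t).
\]
The first sum never exceeds $\delta+\eta$, and the second expectation equals $\prob(\theta\le T)\le1$. Let $T\to\infty$. Since $\gamma_i(y)\ge0$, we obtain $\gamma_i(\sigma_i',\sigma_{-i})\le\gamma_i(y)+\delta+2\eta$.

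Hence $\sigma$ is an undiscounted $(\delta+2\eta+\rho)$-equilibrium. It remains to take $\delta$ small and then $k$ large.
\end{proof}

\section{Non-Rectangular Components}
\label{sec:nonrect}

In this section we define continuous maps $F_k:X\to X$, and show that their fixed points yield a balanced sequence unless they approach a rectangular component.

\subsection{Auxiliary Maps}

Let $\mathcal C$ be the set of rectangles that are maximal under inclusion, and let $\mathcal C^*\subseteq\mathcal C$ consist of those that are not components. If $C\in\mathcal C^*$, some edge joins a profile $a^C\in C$ to a profile in $B\setminus C$. The two ends of this edge form a rectangle. Consequently,
\begin{equation}
\label{eq:corner}
a^C\text{ belongs to at least two maximal rectangles.}
\end{equation}
Fix such a profile $a^C$ for each $C\in\mathcal C^*$. In an L-shaped game the maximal rectangles are the two arms, and $a^C$ is the corner. For $y\in X$ set
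\[
\psi_C(y)=\prod_{C'\in\mathcal C\setminus\{C\}}\big(1-y(C')\big),\qquad
\beta_i(a_i,y)=\sum_{C\in\mathcal C^*}\psi_C(y)\one_{\{a_i=a_i^C\}}.
\]
For every integer $k\ge1$ we would like to define $F_k(y)\in X$ by
\begin{equation}
\label{eq:F}
F_k(y)_i(a_i)=\frac{\exp\big(k\,h_i(a_i,y)+\sqrt k\,\beta_i(a_i,y)\big)}
{\sum_{a_i'\in A_i}\exp\big(k\,h_i(a_i',y)+\sqrt k\,\beta_i(a_i',y)\big)}.
\end{equation}
Since $h$ is undefined at non-absorbing profiles, a truncation is needed. Let $X_k$ be the set of $y\in X$ that satisfy $y_i(a_i)\ge e^{-2k-\sqrt k|\mathcal C|}/|A_i|$ for all $i$ and $a_i$. As $B\ne A$, we can choose $\lambda_k\in(0,1/k]$ such that $P\ge\lambda_k$ on $X_k$. In \eqref{eq:F} we compute $h_i$ with $U_i(y)/\max\{P(y),\lambda_k\}$ in place of $\gamma_i(y)$.

The resulting map $F_k$ is continuous on $X$. The modified $h_i$ is still bounded by $1$ in absolute value, so $F_k$ takes values in $X_k$. The truncation has no effect where $P(y)\ge\lambda_k$. In particular, every fixed point of $F_k$ is absorbing and satisfies \eqref{eq:F} with the original $h$.

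\subsection{Limits of Fixed Points}

\begin{lemma}
\label{lem:logit}
Let $y^k$ be a fixed point of $F_k$, for $k$ in an infinite set of integers, and suppose that $y^k\to x$ and $\gamma(y^k)\to w$. If there is no rectangular component $C$ with $x\in X_C$, then $(y^k)$ is balanced.
\end{lemma}

\begin{proof}
We show that costly actions are exponentially rare, while absorption is not.

\step{Step 1: Rates of decay}
Set $\bar h_i(a_i)=\lim_kh_i(a_i,y^k)=U_i(a_i,x_{-i})-P(a_i,x_{-i})w_i$. By \eqref{eq:F},
\[
\tfrac1k\log y_i^k(a_i)\to\bar h_i(a_i)-\max_{a_i'}\bar h_i(a_i').
\]
Hence every action in the support of $x_i$ maximizes $\bar h_i$. By \eqref{eq:h} the mean of $\bar h_i$ under $x_i$ is $0$, so the maximum is $0$. Therefore
\begin{equation}
\label{eq:rate}
\tfrac1k\log y_i^k(a_i)\to\bar h_i(a_i)\le0.
\end{equation}
For $a_i\notin S_i(x)$ we have $\bar h_i(a_i)=P(a_i,x_{-i})(\gamma_i(a_i,x_{-i})-w_i)$, which gives (B1). Condition (B2) will follow from \eqref{eq:rate} once we show that
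\begin{equation}
\label{eq:subexp}
\tfrac1k\log P(y^k)\to0.
\end{equation}
This is clear if $x$ is absorbing. Assume then that $P(x)=0$, and set $S=\times_{i\in I}S_i(x)$. Note that $S$ contains $\supp x$.

\step{Step 2: The case $S\not\subseteq B$}
Choose an absorbing profile $a\in S$. Then $\bar h_i(a_i)=0$ for every $i$. Since $1\ge P(y^k)\ge P(a)\prod_iy_i^k(a_i)$, Eq.~\eqref{eq:subexp} follows from \eqref{eq:rate}.

\step{Step 3: The case $S\subseteq B$}
Every rectangle that contains $\supp x$ is contained in $S$. Hence $C:=S$ is the only maximal rectangle that contains $\supp x$. By assumption $C$ is not a component, so $C\in\mathcal C^*$. Moreover, $\psi_C(x)>0$, and $\psi_{C'}(x)=0$ for $C'\ne C$. Thus $\beta_i(a_i,x)=\psi_C(x)\one_{\{a_i=a_i^C\}}$.

If $a_j\notin C_j$, then $P(a_j,y^k_{-j})$ has a positive limit, and $y_j^k(a_j)P(a_j,y_{-j}^k)\le P(y^k)$. Hence there is a constant $K$ such that, for all large $k$, all $i$, and all $a_i\in C_i$,
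\[
|h_i(a_i,y^k)|\le P(a_i,y_{-i}^k)\le\sum_{j\ne i}y_j^k(A_j\setminus C_j)\le KP(y^k).
\]
By \eqref{eq:corner} we have $x\ne a^C$. Choose a player $i$ and an action $a_i\ne a_i^C$ with $x_i(a_i)>0$. Both $a_i$ and $a_i^C$ lie in $C_i$, so \eqref{eq:F} yields
\[
\log\frac{y_i^k(a_i^C)}{y_i^k(a_i)}\ge\sqrt k\,\big(\psi_C(x)-o(1)\big)-2KkP(y^k).
\]
The left-hand side is bounded from above, because $x_i(a_i)>0$. It follows that $\liminf_k\sqrt k\,P(y^k)>0$, which implies \eqref{eq:subexp}.
\end{proof}

Together with Brouwer's theorem and Lemma~\ref{lem:balanced}, this already proves Theorem~\ref{th:suff} for games without rectangular components.

\section{Rectangular Components}
\label{sec:rect}

In this section we count the fixed points of $F_k$ near a rectangular component, and prove Theorems~\ref{th:index} and~\ref{th:suff}.

\subsection{The Degree of a Component}

Fix a rectangular component $C$, and let $E=\{(i,a_i):i\in I,\ a_i\notin C_i\}$ be its set of \emph{exits}. For $c\in X_C$ and $e=(i,a_i)\in E$ write
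\[
i(e)=i,\qquad p_e=P(a_i,c_{-i}),\qquad r^e=\gamma(a_i,c_{-i}).
\]
By (F), $p_e>0$, so $p_e$ and $r^e$ are continuous functions of $c$. Define two $E\times E$ matrices by
\[
M(c)_{ef}=r^f_{i(e)}-r^e_{i(e)},\qquad L(c)_{ef}=p_e\,M(c)_{ef}\,p_f.
\]

Let $|z|=\sum_e|z_e|$. For $c\in X_C$ and $z\in\dR^E_+$ with $|z|<1$, let $\varphi(c,z)\in X$ be the profile in which each player $i$ plays every $a_i\notin C_i$ with probability $z_{(i,a_i)}$, and plays $c_i$ with the remaining probability. The map $\varphi$ is a homeomorphism onto a relatively open neighborhood of $X_C$ in $X$. For $x=\varphi(c,z)$ we have, uniformly in $c$,
\begin{equation}
\label{eq:expand}
P(x)=\sum_{f\in E}z_fp_f+O(|z|^2),\qquad U(x)=\sum_{f\in E}z_fp_fr^f+O(|z|^2).
\end{equation}

\begin{lemma}
\label{lem:degree}
Suppose that there is no balanced sequence. Then the matrices $M(c)$ and $L(c)$, for $c\in X_C$, and all best response matrices of $C$, are $R_0$-matrices with a common degree $d(C)$.
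\end{lemma}

\begin{proof}
Suppose that $\min(z,M(c)z)=0$ and $|z|=1$. For large $k$ let $y^k=\varphi\big(c,(z_e/(kp_e))_{e\in E}\big)$. Then $y^k\to c$, and by \eqref{eq:expand}, $\gamma(y^k)\to w:=\sum_fz_fr^f$. For every exit $e$ we have $w_{i(e)}-r^e_{i(e)}=(M(c)z)_e\ge0$, and $z_e=0$ if the inequality is strict. So $(y^k)$ is balanced, a contradiction. Hence $M(c)$ is an $R_0$-matrix.

Multiplying rows and columns by positive numbers preserves the $R_0$ property. Since $X_C$ is convex, (D1) shows that all the matrices $M(c)$ and $L(c)$ have the same degree.

A best response matrix $R$ at $c$ is the principal submatrix of $M=M(c)$ on the set $E^*=\{(i,b_i):i\in I_C\}$. By the choice of $b_i$, every row $(i,a_i)$ of $M$ is entrywise at least the row $(i,b_i)$. For $t\in[0,1]$ define $H_t:\dR^E\to\dR^E$ by
\[
H_t(z)_e=\begin{cases}\min(z_e,(Mz)_e),&e\in E^*,\\(1-t)\min(z_e,(Mz)_e)+tz_e,&e\notin E^*.\end{cases}
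\]
Suppose that $H_t(z)=0$. Then $z\ge0$, and $(Mz)_e\ge0$ for $e\in E^*$; by the comparison of rows, $Mz\ge0$. Hence $0\le\min(z,Mz)\le H_t(z)=0$, and so $z=0$. Thus $H_1$ vanishes only at the origin and has degree $\deg M$.

The map $z\mapsto z-H_1(z)$ takes values in the subspace $\dR^{E^*}$, on which $H_1$ coincides with $z\mapsto\min(z,Rz)$. Therefore $R$ is an $R_0$-matrix, and $\deg R=\deg M$ by the reduction property of the Brouwer degree.
\end{proof}

\subsection{The Index of a Component}

We recall the fixed point index; see \cite{gd}. Let $Y$ be a closed convex subset of a Euclidean space, let $O\subseteq Y$ be bounded and relatively open, and let $F:\overline O\to Y$ be continuous, with no fixed point on the relative boundary $\partial O$. The index $\ind(F,O)$ is an integer with the following properties.
\begin{itemize}
\item[(I1)] If $Y$ is compact and all fixed points of $F:Y\to Y$ lie in the union of finitely many disjoint open sets, then the indices of these sets add up to $1$.
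\item[(I2)] The index is invariant under homotopies that have no fixed point on $\partial O$, and under homeomorphic changes of coordinates in an open set that contains $\overline O$ and its image.
\item[(I3)] If $F$ takes values in a closed convex set $Y'\subseteq Y$, then $\ind(F,O)$ equals the index of the restriction of $F$ to $O\cap Y'$, computed in $Y'$.
\item[(I4)] If $Y$ is the whole space, then the index is the Brouwer degree of $z\mapsto z-F(z)$.
\end{itemize}

For $\delta\in(0,1)$ let $O_C=\{\varphi(c,z):|z|<\delta\}$.

\begin{lemma}
\label{lem:index}
Suppose that there is no balanced sequence. For every sufficiently small $\delta$ there is $k_0$ such that, for all $k\ge k_0$, the map $F_k$ has no fixed point on $\partial O_C$ and $\ind(F_k,O_C)=d(C)$.
\end{lemma}

\begin{proof}
We compare $F_k$ with a map that is built from the matrices $L(c)$.

\step{Step 1: A model map}
Set $g_c(z)=z-\min(z,L(c)z)\in\dR^E_+$. For small $\delta$ define $G:\overline{O_C}\to X$ by $G(\varphi(c,z))=\varphi(c,g_c(z))$. Fix $c^*\in X_C$ and put $c_t=(1-t)c+tc^*$. By Lemma~\ref{lem:degree}, every fixed point of the homotopy $(c,z)\mapsto(c_t,g_{c_t}(z))$ has $z=0$. At $t=1$ this homotopy takes values in $\{c^*\}\times\dR^E_+$. By (I2) and (I3), $\ind(G,O_C)$ is the index of $g_{c^*}$ near the origin of $\dR^E_+$. By (I3) again, the latter may be computed in $\dR^E$. Now (I4) gives
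\[
\ind(G,O_C)=\deg L(c^*)=d(C).
\]

\step{Step 2: The model map points in a profitable direction}
For absorbing $x$ and for $x'\in X$ let
\[
V(x,x')=\sum_{i\in I}\sum_{a_i\in A_i}h_i(a_i,x)\big(x_i'(a_i)-x_i(a_i)\big).
\]
Let $x=\varphi(c,z)$ with $z\ne0$ small, and write $L=L(c)$. By \eqref{eq:expand}, $x$ is absorbing, and for an exit $e=(i,a_i)$,
\[
P(x)h_i(a_i,x)=P(x)U_i(a_i,x_{-i})-P(a_i,x_{-i})U_i(x)=-(Lz)_e+O(|z|^2).
\]
For $a_i\in C_i$, Eq.~\eqref{eq:h} gives $P(x)h_i(a_i,x)=O(|z|^2)$. All coordinates of $G(x)-x$ are $O(|z|)$, and the coordinate of the exit $e$ equals $-\min(z_e,(Lz)_e)$. Consequently,
\begin{align*}
P(x)V(x,G(x))&=\langle Lz,\min(z,Lz)\rangle+O(|z|^3)\\
&\ge\|\min(z,Lz)\|_2^2-O(|z|^3).
\end{align*}
The inequality holds coordinate by coordinate, since $z\ge0$. By the $R_0$ property, homogeneity, and compactness of $X_C$, there is $\kappa>0$ such that $\|\min(z,L(c)z)\|_2\ge\kappa|z|$ for all $c$ and $z$. Hence, if $\delta$ is small, $V(x,G(x))>0$ for all $x\in\partial O_C$. Fix such a $\delta$.

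\step{Step 3: A homotopy between $G$ and $F_k$}
On the compact set $\partial O_C$ the function $P$ is bounded away from $0$, so for large $k$ the truncation in $F_k$ has no effect there. By \eqref{eq:h} and \eqref{eq:F}, uniformly on $\partial O_C$,
\[
V(x,F_k(x))\longrightarrow\sum_{i\in I}\max_{a_i}h_i(a_i,x)\ge V(x,G(x))>0.
\]
Thus $V(x,F_k(x))>0$ on $\partial O_C$ for all large $k$. The function $V(x,\cdot)$ is affine and vanishes at $x$. Therefore $tF_k+(1-t)G$ has no fixed point on $\partial O_C$ for any $t\in[0,1]$, and the lemma follows from (I2).
\end{proof}

\subsection{The Index Formula and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{th:index}]
By Lemma~\ref{lem:balanced} there is no balanced sequence, so the first assertion follows from Lemma~\ref{lem:degree}. Choose $\delta$ so small that Lemma~\ref{lem:index} applies to every rectangular component and the sets $O_C$ are disjoint. For all large $k$, every fixed point of $F_k$ lies in one of these sets. Otherwise, compactness and Lemma~\ref{lem:logit} would produce a balanced sequence. By (I1) and Lemma~\ref{lem:index}, $\sum_Cd(C)=1$.
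\end{proof}

We need two observations on an $R_0$-matrix $R$ with a zero diagonal. First, every column of $R$ has a negative entry, since otherwise the corresponding unit vector solves $\min(z,Rz)=0$. Second, if some row has no positive entry, then $\min(z,Rz-\one)=0$ has no solution, where $\one=(1,\dots,1)$, and so $\deg R=0$ by (D2).

\medskip
\begin{proof}[Proof of Theorem~\ref{th:suff}]
Suppose that $\Gamma$ does not have almost stationary equilibria. By Theorem~\ref{th:index}, some rectangular component has a best response matrix that is an $R_0$-matrix of non-zero degree. Its size is $1$ or $2$. By the first observation its size is $2$, and both off-diagonal entries are negative. By the second observation its degree is $0$, a contradiction.
\end{proof}

Call a $3\times3$ matrix $R$ with a zero diagonal \emph{cyclic} if $\det R>0$ and, after renumbering the players, $R_{i,i-1}>0>R_{i,i+1}$ for all $i$. Here and in the rest of the paper, indices in $\{1,2,3\}$ are taken modulo $3$.

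\begin{corollary}
\label{cor:index}
A positive recursive absorbing game has almost stationary equilibria in each of the following cases.
\begin{itemize}
\item[(a)] Every rectangular component has at least one best response matrix that is not a Q-matrix.
\item[(b)] There are three players, and the number of rectangular components that have a cyclic best response matrix is different from one.
\end{itemize}
\end{corollary}

\begin{proof}
Case (a) follows from Theorem~\ref{th:index} and (D2). For case (b), we have just seen that components with $|I_C|\le2$ contribute $0$ to the sum. It therefore suffices to show that a $3\times3$ $R_0$-matrix $R$ with a zero diagonal has degree $1$ if it is cyclic, and degree $0$ otherwise. The analysis of signs is standard; compare \citet[Section~4.3]{cardozo_b}.

We may assume that each row has a positive entry. Each column has a negative entry, and there are only six off-diagonal entries. Hence, after renumbering, $R_{i,i-1}>0>R_{i,i+1}$ for all $i$, and
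\[
\det R=\prod_iR_{i,i-1}-\prod_i|R_{i,i+1}|.
\]
The solutions of $\min(z,Rz-\one)=0$ are exactly the strictly positive solutions of
\[
R_{i,i-1}\,z_{i-1}=1+|R_{i,i+1}|\,z_{i+1},\qquad i=1,2,3.
\]
Substituting around the cycle shows that there is one such solution if $\det R>0$, and none otherwise. Near this solution the map equals $Rz-\one$, so its local degree is $1$. The claim follows from (D2).
\end{proof}

For general quitting games, the corresponding criterion of \cite{ss18} requires the Q-property to fail at every $c\in X_C$. Case (a) shows that a single $c$ is enough. Case (b) applies, for example, to a three-player spotted game with two cyclic spots. Both matrices are then Q-matrices, so the stationary branch in \cite{ms} does not apply.

\section{Games Without Almost Stationary Equilibria}
\label{sec:converse}

In this section we prove Theorem~\ref{th:char}. By Theorem~\ref{th:suff}, it remains to construct a counterexample on every structure that violates~(b). Payoffs are no longer scaled to lie in $[0,1]$.

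\subsection{Limit Pairs}

Let $\Gamma$ be a recursive absorbing game in which Player~1 can guarantee a strictly positive payoff. Suppose that for every $k$ the profile $\sigma^k$ is a $\frac1k$-almost stationary undiscounted $\frac1k$-equilibrium, with base $y^k$.

Let $Z_k$ be the event that $\sigma^k$ prescribes something other than $y^k$ in some stage $t\le\theta$. The profiles $\sigma^k$ and $y^k$ agree before the first such stage. Hence they give $Z_k$ the same probability, which is at most $1/k$, and outside $Z_k$ they induce the same measure on plays up to absorption. It follows that $\gamma(\sigma^k)-\gamma(y^k)\to0$. In particular, $y^k$ is absorbing for large $k$.

Let $\mu^k(a)=y^k(a)P(a)/P(y^k)$ be the distribution of the absorbing entry under $y^k$. Along a subsequence, $y^k\to x$ and $\mu^k\to\mu$. We call $(x,\mu)$ a \emph{limit pair}. Denote the marginals of $\mu$ by $\mu_i$, and set
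\[
w=\sum_{a\in A}\mu(a)u(a)=\lim_k\gamma(\sigma^k).
\]

\begin{lemma}
\label{lem:limit}
A limit pair has the following properties.
\begin{itemize}
\item[(L1)] If $x$ is absorbing, then $\mu(a)=x(a)P(a)/P(x)$. If $P(a_i,x_{-i})=1$, then $\mu(a_i,a_{-i})=\mu_i(a_i)x_{-i}(a_{-i})$ for all $a_{-i}$.
\item[(L2)] If the payoffs of player $i$ are non-negative, then $w_i\ge U_i(a_i,x_{-i})$ for all $a_i$.
\item[(L3)] If $P(a_i,x_{-i})>0$ and $\mu_i(a_i)>0$, then $w_i\le\gamma_i(a_i,x_{-i})$.
\end{itemize}
\end{lemma}

\begin{proof}
Property (L1) follows by passing to the limit in the definition of $\mu^k$ and in the identity $\mu^k(a)P(a_i,y^k_{-i})=\mu_i^k(a_i)y^k_{-i}(a_{-i})P(a)$. For (L2), let player $i$ play $a_i$ in the first stage, in which $\sigma^k$ prescribes $y^k$ whenever $k\ge2$.

Suppose that (L3) fails for $a_i$. Then $x_i(a_i)<1$, since otherwise $w=\gamma(a_i,x_{-i})$. Write $y=y^k$, $\pi=P(y)$, $\alpha=y_i(a_i)$, and $T=\lceil1/\pi\rceil$. The number $\alpha$ is bounded away from $1$, and $\alpha T$ is bounded because $\alpha P(a_i,y_{-i})\le\pi$. Hence there is a constant $K$ such that $(1-\alpha)^{-T}\le K$ for all large $k$.

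Let $\hat y_i$ be $y_i$ conditioned on not playing $a_i$. Let $\hat\sigma_i$ play $\hat y_i$ in the first $T$ stages and $y_i$ afterwards. The law of play under $(\hat\sigma_i,y_{-i})$ has density at most $K$ with respect to the law under $y$, so it gives $Z_k$ probability at most $K/k$. As above, this implies that
\[
\gamma_i(\hat\sigma_i,\sigma^k_{-i})-\gamma_i(\hat\sigma_i,y_{-i})\to0.
\]
Put $\hat\pi=P(\hat y_i,y_{-i})\le K\pi$. The mean of $h_i(\cdot,y)$ under $\hat y_i$ is $-\alpha h_i(a_i,y)/(1-\alpha)$. Therefore
\[
\gamma_i(\hat\sigma_i,y_{-i})-\gamma_i(y)
=\frac{\pi\,\mu_i^k(a_i)\big(\gamma_i(y)-\gamma_i(a_i,y_{-i})\big)}{1-\alpha}\sum_{t=0}^{T-1}(1-\hat\pi)^t.
\]
The last sum is at least $\frac12\min\{T,1/\hat\pi\}\ge1/(2K\pi)$. Thus the gain from deviating to $\hat\sigma_i$ has lower limit at least $\mu_i(a_i)(w_i-\gamma_i(a_i,x_{-i}))/(2K)>0$. This is impossible, as $\sigma^k$ is a $\frac1k$-equilibrium.
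\end{proof}

\subsection{Games with a Cyclic Core}

The following games contain a variant of the example of \cite{ftv97}.

\begin{definition}
Suppose that each $A_i$ is the disjoint union of sets $C_i$, $Q_i$, and $D_i$, where $C_i\ne\emptyset$ for all $i$, and $Q_i\ne\emptyset$ exactly for $i\in\{1,2,3\}$. Call $a\in A$ \emph{regular} if $a_i\notin D_i$ for all $i$. A recursive absorbing game \emph{has a cyclic core} if:
\begin{itemize}
\item Players 1, 2, and 3 have non-negative payoffs.
\item For regular $a$, we have $P(a)=0$ if $a\in\times_iC_i$, and $P(a)=1$ otherwise.
\item For regular absorbing $a$ and $i\in\{1,2,3\}$,
\begin{equation}
\label{eq:core}
u_i(a)=1+\one_{\{a_i\in C_i\}}\big(2\cdot\one_{\{a_{i-1}\in Q_{i-1}\}}-\one_{\{a_{i+1}\in Q_{i+1}\}}\big).
\end{equation}
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:core}
A game with a cyclic core has no limit pair $(x,\mu)$ in which both $x$ and $\mu$ are supported on regular profiles.
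\end{lemma}

\begin{proof}
Suppose that there is such a pair. For $i\le3$ put $s_i=x_i(Q_i)$ and $z_i=\mu_i(Q_i)$. Since $\mu$ is supported on absorbing profiles, $z\ne0$. Against $x_{-i}$, every action in $Q_i$ absorbs with probability $1$ and pays player $i$ exactly $1$. By (L2) and (L3), $w_i\ge1$, with equality if $z_i>0$. By (L1) and \eqref{eq:core},
\begin{equation}
\label{eq:w}
w_i-1=(1-s_i)(2z_{i-1}-z_{i+1}).
\end{equation}

Suppose that $s_i=1$ for some $i$. Then $\mu=x$ and $z=s$. Applying (L2) to an action in $C_{i+1}$ gives $w_{i+1}\ge3-s_{i-1}>1$, so $s_{i+1}=0$. Eq.~\eqref{eq:w} for player $i-1$ now reads $w_{i-1}-1=-(1-s_{i-1})$, so $s_{i-1}=1$. Repeating the argument with $i-1$ in place of $i$ gives $s_i=0$, a contradiction.

Hence $s_i<1$ for all $i$. By \eqref{eq:w}, $2z_{i-1}\ge z_{i+1}$, with equality if $z_i>0$. If one coordinate of $z$ vanished, these inequalities would force all three to vanish. So all three are equalities, and adding them gives $z_1+z_2+z_3=0$, a contradiction.
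\end{proof}

\subsection{Embedding the Core in a Given Structure}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Let $C=\times_iC_i$ be a component of $B$ with $|I_C|\ge3$. A player who has a quitting action belongs to $I_C$. We may therefore assume that Players 1 and 2 have quitting actions $q_1$ and $q_2$, and that $3\in I_C$.

\step{Step 1: The game}
Set $Q_1=\{q_1\}$, $Q_2=\{q_2\}$, $Q_3=A_3\setminus C_3$, and $Q_i=\emptyset$ for $i\ge4$. Set $D_i=A_i\setminus(C_i\cup Q_i)$, so that $D_3=\emptyset$. Let $P=1$ outside $B$. On $B$ the payoffs are $0$, and for $a\notin B$,
\[
u_i(a)=\begin{cases}
1&\text{if }a_i\in Q_i,\\
0&\text{if }a_i\in D_i,\\
1&\text{if }a_i\in C_i\text{ and }i\ge4,\\
\text{as in \eqref{eq:core}}&\text{if }a_i\in C_i,\ i\le3,\text{ and $a$ is regular},\\
0&\text{if }a_i\in C_i,\ i\le2,\text{ and $a$ is not regular},\\
3&\text{if }a_i\in C_i,\ i=3,\text{ and $a$ is not regular}.
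\end{cases}
\]
This game is positive recursive, and by (F) it has a cyclic core. Players 1 and 2 can each guarantee $1$ by quitting. Suppose that the game has almost stationary equilibria, and let $(x,\mu)$ be a limit pair. Then $w_1,w_2\ge1$. We will show that $x$ and $\mu$ are supported on regular profiles, contrary to Lemma~\ref{lem:core}.

At an absorbing profile with $a_1\ne q_1$ we have $u_2(a)=\one_{\{a_2=q_2\}}$. Since $w_2\ge1$, it follows from (L1) that
\begin{equation}
\label{eq:either}
\mu_1(q_1)>0\qquad\text{or}\qquad\mu=(q_2,x_{-2}).
\end{equation}

\step{Step 2: If $x_3(C_3)=0$, then $x_1(q_1)>0$ and $x_2(q_2)>0$}
Suppose that $x_3(C_3)=0$ and $x_1(q_1)x_2(q_2)=0$. By (L1), the $\mu$-probability that both $q_1$ and $q_2$ are played equals $\mu_1(q_1)x_2(q_2)$ and also $\mu_2(q_2)x_1(q_1)$. Hence both products vanish.

Assume first that $\mu_1(q_1)>0$, so that $x_2(q_2)=0$. Let $s=\prod_{j\ne1,3}x_j(C_j)$. Under $\mu$, the expected payoff of Player~2 is $2s$ given $a_1=q_1$, and at most $1$ given $a_1\ne q_1$. Hence $s\ge1/2$. Applying (L2) to an action in $C_1$ gives $w_1\ge3s>1$, whereas applying (L3) to $q_1$ gives $w_1\le1$.

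Assume next that $\mu_1(q_1)=0$. By \eqref{eq:either}, $\mu=(q_2,x_{-2})$ and $x_1(q_1)=0$. Now let $s=\prod_{j\ne2,3}x_j(C_j)$. Then $w_3=1$ and $w_1=2s$, so $s\ge1/2$. If $x_2(C_2)>0$, then by (F) the support of $x$ contains an absorbing profile with $a_2\in C_2$. By (L1) so does the support of $\mu$, which is false. Thus $x_2(C_2)=0$. If Player~3 plays an action in $C_3$ against $x_{-3}$, then with probability $s$ Player~2 is the only player outside $C$. In that event the game is absorbed, by (F), and Player~3 receives $3$. By (L2), $w_3\ge3s>1$, again a contradiction.

\step{Step 3: The case in which $x$ is non-absorbing}
Here $x_1(q_1)=x_2(q_2)=0$, so $x_3(C_3)>0$ by Step 2. Suppose that $x\notin X_C$. Then $\supp x$ lies in another component, so the set $J=\{j:x_j(C_j)=0\}$ is non-empty, and by (F) it has at least two elements. Since $3\notin J$, we have $x_j(D_j)=1$ for all $j\in J$. By (L1), no profile in the support of $\mu$ that contains $q_1$ or $q_2$ is regular. Hence $u_2(a)=\one_{\{a_2=q_2\}}$ on the whole support of $\mu$. This forces $\mu=(q_2,x_{-2})$, and then $w_1=0$, a contradiction.

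Therefore $x\in X_C$. By \eqref{eq:either} and (L1), $w_j>0$ for every $j\ge4$. By (F), every action in $D_i$ is absorbing against $x_{-i}$, and it pays its owner $0<w_i$. By (L3), $\mu_i(D_i)=0$ for all $i$, as required.

\step{Step 4: The case in which $x$ is absorbing}
By \eqref{eq:either} and (L1), there is $m\in\{1,2\}$ with $x_m(q_m)>0$. Hence, for $i\ne m$, every action of player $i$ is absorbing against $x_{-i}$. By (L2), $w_j>0$ for every $j\ge4$. By (L1) and (L3), an action $d\in D_i$ with $x_i(d)>0$ must satisfy $P(d,x_{-i})=0$. Thus $x_i(D_i)=0$ for $i\ne m$.

Suppose that $x_m(d)>0$ for some $d\in D_m$, so that $P(d,x_{-m})=0$. Then the other player in $\{1,2\}$ does not use her quitting action, and hence $x_i(C_i)=1$ for all $i\ne m,3$. By (F), $x_3(C_3)=0$, which contradicts Step 2. So $x$ is supported on regular profiles, and by (L1) so is $\mu$.
\end{proof}

\section{Discussion}
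\label{sec:discussion}

In Theorem~\ref{th:suff} one can dispense neither with the threats nor with positivity, even for L-shaped games.

\begin{example}\upshape
There are five players, with $A_i=\{c_i,q_i\}$ for $i\le3$ and $A_j=\{c_j,d_j\}$ for $j=4,5$. The game is absorbed with probability $1$ if some $q_i$ is played or if $(a_4,a_5)=(d_4,d_5)$, and it continues otherwise. This structure is L-shaped. Take $C_i=\{c_i\}$, $Q_i=\{q_i\}$, and $D_j=\{d_j\}$. Players 1, 2, and 3 are paid according to \eqref{eq:core} if one of them quits, and receive $0$ otherwise. At every absorbing profile, player $j\in\{4,5\}$ receives $v-\one_{\{a_j=d_j\}}$, where $v\in\{0,1\}$. Non-absorbing profiles pay $0$. This game has a cyclic core.

For $v=1$ the game is positive recursive, yet it has no stationary $\ep$-equilibrium for small $\ep$. For $v=0$ it is recursive, and it does not have almost stationary equilibria. To see this, suppose that the equilibria in question exist, and take a limit pair. If $v=0$, player $j\in\{4,5\}$ guarantees $v$ by playing $c_j$. If $v=1$, she obtains $v$ by playing $c_j$ against the stationary profile, because some player quits with positive probability in it; otherwise Player~1 would receive $0$. In both cases $w_j\ge v$, so $\mu_j(d_j)=0$. Hence $\mu$ is supported on regular profiles, and $\mu_i(q_i)>0$ for some $i\le3$. By (L1), $x_j(d_j)=0$ for $j=4,5$, contrary to Lemma~\ref{lem:core}.
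\end{example}

In Theorem~\ref{th:char} it is not enough that one player has a quitting action.

\begin{example}\upshape
Let $A_1=\{c_1,c_1',q_1\}$, $A_2=\{c_2,c_2'\}$, $A_3=\{c_3,c_3'\}$, and
\[
B=\{(c_1,c_2,c_3),\ (c_1',c_2',c_3'),\ (c_1',c_2,c_3'),\ (c_1',c_2',c_3)\}.
\]
The first profile is a rectangular component that all three players can leave. At the second profile only Player~1 has absorbing deviations. If she plays the best of them with probability $1/k$, we obtain a balanced sequence. By Lemma~\ref{lem:balanced}, every positive recursive game with this structure has almost stationary equilibria.
\end{example}

Thus, when fewer than two players have a quitting action, a single component may force existence regardless of the others. Theorems~\ref{th:suff} and~\ref{th:index} apply to these structures, but we do not have a full characterization for them. We also leave open which structures guarantee almost stationary equilibria when payoffs are arbitrary.

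\end{document}
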